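# CALIBRATION UNDER SEQUENTIAL SEARCH: A SQUARE-ROOT LAW FOR EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which test-time searches can be audited at a large budget from short runs? We answer this question for time-homogeneous Markov searches, allowing history-dependent confidence reports and adaptive stopping. Given $m$ labeled runs of $K$ steps, put $b=\max\{1,K/\log m\}$, and charge $\min\{\tau,\sqrt{b\tau}\}$ for each wait of $\tau$ steps between revisions of the search state. A single estimator recovers the mean of any bounded statistic on the runs whose total charge is small compared with $K$. It also estimates the probability of the remaining runs. For every sequence of mean waits, a matching lower bound shows that estimation fails once the charge exceeds a universal multiple of $K$. We also prove that a search with at most $T$ revisions is a post-processing of one order statistic. For $1\ll T\ll K$, its worst-case calibration error, given calibration through budget $K$, jumps from zero to one at $N=(1+o(1))K^2/T$.

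## 1 INTRODUCTION

A search procedure holds an answer, proposes a change, and keeps the change if a verifier prefers it. Its confidence can be checked on short runs, while deployment may use much longer ones. For Best-of-$N$, Anonymous (2026) showed that calibration at budgets $1,\dots,K$ controls calibration until $N\asymp K^2$. That analysis needs independent candidates and a report attached to a single candidate. It leaves pool-dependent predictors and prompt-dependent budgets open, and it does not apply once proposals build on earlier answers. What property of a search determines how far short runs can see?

The budget alone cannot be the answer. Consider two searches that both take about $N$ steps to reach a confidently wrong answer. The first waits for one rare proposal, and exact statistics from about $\sqrt N$ steps expose the error. The second passes through $N$ successive drafts, and no shorter run contains any trace of the error. We show that the deciding quantity is the sum of the square roots of the waiting times between revisions.

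**Theorem** (Informal; see Thms. 1 and 2). *Observe $m$ runs of $K$ steps, and let $b=\max\{1,K/\log m\}$. Assign a long run with waits $\tau_1,\tau_2,\dots$ the cost*
$$\sum_j\min\{\tau_j,\sqrt{b\tau_j}\}.$$
*Accuracy, calibration moments, and all other bounded statistics can be estimated on runs of cost $o(K)$, without knowledge of the search dynamics. For every sequence of mean waits of cost at least $1500K$, the data cannot distinguish a calibrated search from one whose eventual calibration error exceeds $1/3$.*

The two bounds differ by no logarithmic factor. Put $\ell=\min\{K,\log m\}$. Best-of-$N$ can be audited for $N\ll K\ell$ under any report and stopping rule based on its record history. With $T$ evenly spaced revisions, the horizon is of order $\max\{K,K\ell/T\}$. With $n^\alpha$ revisions in the first $n$ steps, it is of order $\max\{K,(K\ell)^{1/(1+\alpha)}\}$. When only calibration constraints are known, Thm. 3 finds the threshold $K^2/T$ with its exact constant.

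The main tool is a signed retiming of short runs. The estimator keeps the observed sequence of answers and replaces the observed waits by longer ones. Approximating each wait separately would accumulate error over the revisions. We approximate all waits at once, using rational functions whose squared moduli sum to at most one over all histories.

**Related Work.** The closest results concern independent samples. Besides the calibration bound of Anonymous (2026), Zhang et al. (2026) prove that pass@$N$ is consistently estimable exactly when $N=o(K\ell)$. This is the scale of a single wait in our law. Singh and Singh (2026) and Dorner et al. (2026) study non-identification, and Orlitsky et al. (2016) obtain a logarithmic horizon for unseen species. Sarkar and Baichoo (2026) study the cost of certifying scaling curves. Wang et al. (2026) analyze sequential scaling through a parametric Markov model; our state space is arbitrary and partly hidden.

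Sums of square roots of gaps are known in quantum query complexity (Kothari, 2014; see also Lin and Lin, 2016; Beigi and Taghavi, 2020). Through the polynomial method (Beals et al., 2001), that work yields constant-error versions of our Lem. 1. Our direct construction is inspired by the transducers of Belovs et al. (2024). Grouping trials to trade degree for coefficient size is also a known device (Bogdanov and Williamson, 2017). Our lower bounds use incomplete polynomials (Lorentz, 1977). Lem. 2 is related to the extremal role of the Erlang law among absorption times (Aldous and Shepp, 1987; O'Cinneide, 1991). Our contributions are the statistical law for sequential search, its optimality for every sequence of waits, and the sharp calibration threshold.

**Organization.** Sec. 2 defines searches and their cost. Sec. 3 states the square-root law, and Sec. 4 treats calibration constraints alone. Sec. 5 computes horizons for specific searches, and Sec. 6 concludes. The appendices complete all proofs.

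## 2 CALIBRATION UNDER SEARCH

A *search* is a Markov chain $W_0,W_1,\dots$ on a standard Borel space. In state $w$, a *revision* occurs with probability $q(w)$, and the next state is then drawn from a kernel $M(w,\cdot)$. Otherwise the state stays at $w$. The state contains the prompt, everything the procedure remembers, and the correctness of its stored answers. The initial law, $q$, and $M$ are arbitrary and unknown. Examples include Best-of-$N$, hill climbing, Metropolis sampling, and evolutionary search with an archive.

Let $Z=(Z_0,Z_1,\dots)$ be the chain with kernel $M$ started at $W_0$, so that $Z_j$ is the state after $j$ revisions. Put $q_j=q(Z_{j-1})$. Given $Z$, the times between revisions are independent geometric variables on $\{1,2,\dots\}$ with parameters $q_j$. A parameter of zero gives an infinite wait.

The auditor sees $O_j=o(Z_j)$ for a measurable map $o$, typically the scores and labels of stored answers. The *pattern* of a run is the binary string marking its revisions. The *log* of $n$ steps consists of its pattern and $O_0,\dots,O_t$, where $t$ is the number of revisions so far. For $h=0^{e_1}1\cdots0^{e_t}10^{e_{t+1}}$,
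$$\mathbb P(\text{the pattern begins with }h\mid Z)=q_1\cdots q_t\prod_{j=1}^{t+1}(1-q_j)^{e_j}.\tag{1}$$

**Definition 1** (Targets). A stopping rule $\sigma$ is an almost surely finite stopping time of the log. A *statistic* $\varphi$ is a measurable function of the stopped log with values in $[-1,1]$. Let $C\in[0,1]$ and $Y\in\{0,1\}$ be the report and correctness of the returned answer, both determined by the stopped log. For $\sigma=N$, write
$$\Delta_N=\mathbb E[Y-C],\qquad \mathrm{ECE}_N=\sup_{|\psi|\le1}\big|\mathbb E[(Y-C)\psi(C)]\big|.$$
The search is *calibrated* at budget $N$ if $\mathrm{ECE}_N=0$.

**Definition 2** (Cost). Cut a pattern $h$ after each $1$. The nonempty pieces are its *waits*; the last may be unfinished. If their lengths are $\tau_1,\tau_2,\dots$, set, for $b\ge1$,
$$A_b(h)=\sum_j\min\{\tau_j,\sqrt{b\tau_j}\},\qquad L(h)=A_1(h)=\sum_j\sqrt{\tau_j}.$$

Both costs are subadditive under concatenation and do not increase on passing to a prefix. Also $A_b\le\sqrt b\,L$, and $h$ has length at most $L(h)^2$.

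## 3 THE SQUARE-ROOT LAW

The data are $m\ge3$ independent logs of $K\ge1$ steps. Throughout,
$$\ell=\min\{K,\log m\},\qquad b=K/\ell.$$

### 3.1 A Universal Estimator

Let $h_\sigma$ denote the pattern at the stopping time.

**Theorem 1** (Extrapolation from short logs). *There is a universal $c>0$ with the following property. Fix $A>0$, a stopping rule $\sigma$, and a statistic $\varphi$. There is an estimator $\widehat\theta_\varphi$, constructed from $K,m,A,\sigma,\varphi$ alone, such that for every search*
$$\mathbb E\Big|\widehat\theta_\varphi-\mathbb E\big[\varphi\,\mathbf 1\{A_b(h_\sigma)\le A\}\big]\Big|\le\eta:=10e^{-c\min\{K/A,\ \ell\}^2}+11m^{-1/5}.\tag{2}$$

The error for $\mathbb E\varphi$ is therefore at most $\eta+\mathbb P(A_b(h_\sigma)>A)$. The auditor need not assume that this probability is small, because $\varphi\equiv1$ estimates its complement. By Markov's inequality, for every search and every $\alpha\in(0,1)$, the interval
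$$\widehat\theta_\varphi\pm\big(1-\widehat\theta_1+2\eta/\alpha\big)$$
contains $\mathbb E\varphi$ with probability at least $1-\alpha$. Taking $\varphi=(Y-C)\mathbf 1\{C\in I\}$ for each bin $I$ of a fixed partition gives an audit of binned ECE.

The proof begins with an approximation statement. Suppose step $k$ of a pattern $h$ is the $i$th step of its $j$th wait. We say that this step *reads* the Boolean variable $x_{j,i}$. Let $\mathbf 1_h(x)$ indicate that every step $k$ reads the value $h_k$. If the $x_{j,i}\sim\mathrm{Bern}(q_j)$ are independent, then $\mathbb E\mathbf 1_h(x)$ equals (1).

**Lemma 1** (Joint approximation of waits). *Let $d\ge0$ be an integer and $\Lambda\ge1$. To each pattern $h$ with $L(h)\le\Lambda$ one can assign a real multilinear polynomial $p_h$ of degree at most $d$ in the variables read by $h$. It is divisible by every variable read at a $1$ of $h$. For every prefix-free set $\mathcal H$ of such patterns and every Boolean $x$,*
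$$\sum_{h\in\mathcal H}|p_h(x)-\mathbf 1_h(x)|\le10e^{-(d/(48\Lambda))^2}.\tag{3}$$

The proof is in App. A. Divisibility matters because a log shows the $t$th answer only after all $t$ revisions have occurred.

**Proposition 1** (Retiming). *Suppose $\varphi$ vanishes whenever $L(h_\sigma)>\Lambda$. There is a function $\xi$ of the $d$-step log such that, for every search,*
$$|\mathbb E\xi-\mathbb E\varphi|\le10e^{-(d/(48\Lambda))^2},\qquad|\xi|\le11\cdot16^d.$$

*Proof. Construction.* Given $O=(O_0,O_1,\dots)$, let $\mathcal H$ be the set of patterns with $L\le\Lambda$ at whose end $\sigma$ stops. This set is prefix-free. Let $\mathcal H_t$ contain its members with $t$ ones. With independent $x_{j,i}\sim\mathrm{Bern}(q_j)$, define
$$Q_t(q_1,\dots,q_{t+1})=\sum_{h\in\mathcal H_t}\varphi(h,O)\,\mathbb Ep_h(x).$$
The coefficients of $Q_t$ depend only on $O_0,\dots,O_t$. It has total degree at most $d$ and is divisible by $q_1\cdots q_t$. Hence
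$$Q_t=q_1\cdots q_t\sum_{|e|\le d-t}g_{t,e}\prod_{j=1}^{t+1}(1-q_j)^{e_j},$$
where $|e|=\sum_je_j$.

Identify $(t,e)$ with the pattern in (1), whose length is $t+|e|\le d$. Let $\xi$ be the sum of $g_{t,e}$ over the $d+1$ prefixes of the observed pattern. Each term can be computed from the log. By (1), $\mathbb E[\xi\mid Z]=\sum_tQ_t$. Since $\mathbb E[\varphi\mid Z]=\sum_{h\in\mathcal H}\varphi(h,O)\mathbb E\mathbf 1_h(x)$, the bias bound follows from (3).

*Size.* By (3), $|Q_t|\le11$ on $[0,1]^{t+1}$. Write $Q_t=\widetilde Q(z)$ with $z_j=1-2q_j$. For real angles $\vartheta_j$, the function
$$y\longmapsto y^d\,\widetilde Q\Big(\big(\tfrac12(y^{-1}e^{i\vartheta_j}+ye^{-i\vartheta_j})\big)_j\Big)$$
is a polynomial bounded by $11$ on the unit circle. Evaluate it at $y=1/(2+\sqrt3)$, and then apply the maximum principle in each $z_j$. This gives $|\widetilde Q|\le11(2+\sqrt3)^d$ whenever $|z_j-1|+|z_j+1|\le4$ for all $j$.

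That region contains the torus $|1-q_j|=1/2$, on which $|q_j|\ge1/2$. Cauchy's estimate gives
$$|g_{t,e}|\le11\cdot2^{t+|e|}(2+\sqrt3)^d\le11\cdot8^d.$$
Finally, $d+1\le2^d$. □

*Proof sketch of Thm. 1.* Treat each block of about $10b$ steps as one step of a new search. Its cost $L$ is at most $A_b/b+1$, and a short log contains about $\ell/10$ blocks. Prop. 1 then has the required bias, with weights of size $O(m^{0.28})$. App. B gives the details. □

### 3.2 A Matching Lower Bound for Every Profile

A *profile* is a sequence $\mathbf n=(n_1,\dots,n_T)$ of real numbers $n_j\ge1$. Let $\mathcal S(\mathbf n)$ be the class of searches that make at most $T$ revisions and have $q_j\ge1/n_j$ for $j\le T$, with $(C,Y)$ part of the current observation. Thus $n_j$ bounds the mean of the $j$th wait. Put
$$A^*=\sum_{j=1}^T\min\{n_j,\sqrt{bn_j}\},\qquad\mathfrak R=\inf_{\widehat\Delta}\sup_{\mathcal S(\mathbf n)}\mathbb E|\widehat\Delta-\Delta_N|.$$

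**Theorem 2** (Minimax threshold). *For every profile and every $N\ge10\sum_jn_j$:*

*(i) $\mathfrak R\le\sqrt{A^*/K}+10e^{-c\min\{K/A^*,\ \ell^2\}}+11m^{-1/5}$.*

*(ii) If $A^*\ge1500K$, then $\mathfrak R\ge1/7$. More precisely, $\mathcal S(\mathbf n)$ contains a search calibrated at every budget and a search with $|\Delta_N|>1/3$ whose data laws are within total variation $m^{-3}$. If $\log m\ge K$, the two data laws are identical.*

In particular, $\mathfrak R\to0$ when $A^*/K\to0$ and $m\to\infty$. The threshold is $A^*\asymp K$, with constants independent of the profile.

*Proof of (i), and sketch of (ii).* Stop at step $N$ or at the $T$th revision, whichever comes first. This does not change the returned answer. The cost of a wait is concave and increasing in its length, so $\mathbb EA_b(h_\sigma)\le A^*$. Apply Thm. 1 with $A=\sqrt{A^*K}$, together with Markov's inequality.

For (ii), we group waits of comparable length. In each group, a small signed mixture of faster rates cancels the low-degree terms of (1). The canceled degrees add across groups. The full proof is in App. C.2. □

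## 4 EXTRAPOLATION FROM CALIBRATION ALONE

Suppose now that no logs are available, and we know only that the output is calibrated at small budgets. Let
$$\beta_{T,n}(v)=T\binom nTv^{T-1}(1-v)^{n-T}$$
be the density of the $T$th smallest of $n$ uniform variables. A procedure has *order $T$* if there is a single Markov kernel that, for every $n\ge T$, maps a draw from $\beta_{T,n}$ to a draw of $(C,Y)$ at budget $n$.

**Lemma 2** (Reduction to one order statistic). *The following procedures have order $T$:*

*(a) every search with at most $T$ revisions in which $(C,Y)$ is a function of the state;*

*(b) every rule that computes its answer and report from the prompt and the top $T$ of $n$ conditionally i.i.d. candidates, without using $n$.*

*Proof.* (a) Condition on $Z$. Let $E_1,E_2,\dots$ be independent standard exponentials, and put $G_k=E_1+\dots+E_k$. A Poisson variable with random mean $E_j(1/q_j-1)$ has the law of $\tau_j-1$. A Poisson variable of mean $s$ is at most $n-t$ with probability $\mathbb P(E_{t+1}+\dots+E_{n+1}>s)$. Therefore, for $t\le T\le n$ and with $1/0=\infty$,
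$$\mathbb P(\tau_1+\dots+\tau_t\le n\mid Z)=\mathbb P\Big(\sum_{j\le t}E_j/q_j<G_{n+1}\,\Big|\,Z\Big).$$
The ratio $V=G_T/G_{n+1}$ has density $\beta_{T,n}$ and is independent of $D=(E_j/G_T)_{j\le T}$. The events on the right are nested in $t$. Thus $W_n$ has the law of $Z_J$, where
$$J=\max\Big\{0\le t\le T:\ V\sum_{j\le t}D_j/q_j<1\Big\}.$$
The law of $(Z,D)$ does not involve $n$, so this defines the required kernel.

(b) Use the randomized within-prompt ranks of Anonymous (2026), which are i.i.d. uniform given the prompt. One minus the $T$th largest rank has density $\beta_{T,n}$. Given that rank, the larger ranks are $T-1$ independent uniform points above it, whatever $n$ is. Each candidate is then drawn from its conditional law given its rank and the prompt. □

Define
$$d^{(T)}_{K,N}=\inf_{a_T,\dots,a_K}\Big\|\beta_{T,N}-\sum_{n=T}^Ka_n\beta_{T,n}\Big\|_{L^1[0,1]}.$$
For $T=1$, this is the bound $d_{K,N}$ of Anonymous (2026).

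**Theorem 3** (Sharp calibration horizon). *Let $1\le T\le K<N$, and put $\lambda=\frac{(K-T+1)(K-T+2)}{N-T+1}$. Every procedure of order $T$ that is calibrated at budgets $T,\dots,K$ has $\mathrm{ECE}_N\le d^{(T)}_{K,N}$. If $\lambda>T$, then*
$$d^{(T)}_{K,N}\le(e\lambda/T)^Te^{-\lambda}.\tag{4}$$
*Now fix $\epsilon>0$, and let $T\to\infty$ with $T/K\to0$. Over the searches of Lem. 2(a) that are calibrated at budgets $1,\dots,K$,*
$$\sup\mathrm{ECE}_N\longrightarrow\begin{cases}0,&N\le(1-\epsilon)K^2/T,\\1,&N\ge(1+\epsilon)K^2/T.\end{cases}\tag{5}$$

*Proof.* By the definition of order $T$, each calibration moment has the form $\int g\beta_{T,n}$, where $|g|\le1$ and $g$ does not depend on $n$. These moments vanish for $T\le n\le K$. By $L^1$–$L^\infty$ duality, the supremum of $|\int g\beta_{T,N}|$ over all such $g$ is $d^{(T)}_{K,N}$. This proves the first claim.

For such a $g$ and $\operatorname{Re}z>0$, put
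$$f(z)=\frac{z(z+1)\cdots(z+T-1)}{(T-1)!}\int_0^1v^{T-1}(1-v)^{z-1}g(v)\,dv.$$
Then $f(n-T+1)=\int g\beta_{T,n}$. The beta integral gives
$$|f(z)|\le\prod_{j=0}^{T-1}\frac{|z+j|}{\operatorname{Re}z+j}\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^T.$$
Set $k=K-T+1$, $a=T/(k(k+1))$, and $w_0=1/(N-T+1)$, so that $a<w_0<1/k$. The function $(a/w)^Tf(1/w)$ is bounded by one on $\operatorname{Re}w>a$ and vanishes at $1,1/2,\dots,1/k$. Dividing by the corresponding Blaschke factors gives
$$(a/w_0)^T|f(1/w_0)|\le\prod_{j=1}^k\frac{(1/j-a)-(w_0-a)}{(1/j-a)+(w_0-a)}\le\prod_{j=1}^ke^{-2j(w_0-a)}=e^{T-\lambda}.$$
Since $w_0/a=\lambda/T$, this proves (4).

In the first case of (5), $x=\lambda/T$ is eventually bounded below by a constant greater than one. The bound (4) equals $e^{-T(x-1-\log x)}$ and tends to zero. App. C.3 gives the construction for the second case. □

For example, a search with at most five revisions that is calibrated through budget $100$ has ECE below $0.05$ through budget $700$.

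## 5 HORIZONS OF SPECIFIC SEARCHES

**Pool-Dependent Reports and Prompt-Dependent Budgets.** Draw conditionally i.i.d. candidates and keep the best $r$, breaking ties at random. Let the report and the stopping rule $\sigma\le N$ depend arbitrarily on the prompt, the elapsed time, and the history of this archive. Assume $r\le N$.

Step $n$ is a revision with probability $\min\{1,r/n\}$. The segment $(2^kr,2^{k+1}r]$ therefore has at most $r+1$ waits in expectation. Subadditivity and Cauchy–Schwarz give
$$\mathbb EL(h_\sigma)\le r+\sum_{k\ge0:\,2^kr<N}\sqrt{2^kr(r+1)}\le6\sqrt{rN}.$$
Hence $\mathbb EA_b(h_\sigma)\le6\sqrt{brN}$. By Thm. 1, accuracy and binned ECE are consistently estimable whenever $N=o(K\ell/r)$ and $m\to\infty$. For fixed $r$, these reports and stopping rules cost only a constant factor relative to the optimal pass@$N$ horizon.

**Steady Revision.** For $T$ waits of mean $N/T$, we have $A^*=\min\{N,\sqrt{bNT}\}$. Thm. 2 gives the horizon
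$$N\asymp\max\{K,\ K\ell/T\}.$$
Extrapolating by a large factor $\rho$ therefore requires $\log m\gtrsim\rho T$.

**Power-Law Revision.** Fix $0<\alpha\le1$. The profile $n_j=j^{1/\alpha-1}$ makes about $n^\alpha$ revisions in $n$ steps. If its total mean duration is $N$, then $A^*\asymp_\alpha\min\{N,\sqrt b\,N^{(1+\alpha)/2}\}$. The horizon is
$$N\asymp_\alpha\max\{K,\ (K\ell)^{1/(1+\alpha)}\}.$$
With unlimited data, every exponent in $[1,2)$ occurs. With polynomially many logs, the horizon is $\Theta(K)$ for every fixed $\alpha>0$.

## 6 CONCLUSION AND DISCUSSION

A wait of $\tau$ steps costs $\min\{\tau,\sqrt{b\tau}\}$ logged steps to audit, and these costs add. Best-of-$N$ has a quadratic horizon because its revisions quickly become rare. A procedure that remembers every rejected attempt revises at every step, and admits no distribution-free extrapolation beyond a constant factor.

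The constants in Thms. 1 and 2 are far from practical. The lower bounds are worst-case statements, and they use logs that do not reveal the revision probabilities. The exact threshold constant for general profiles remains open.

## A PROOF OF THE APPROXIMATION LEMMA

For fixed $x$, at most one member of a prefix-free set has $\mathbf 1_h(x)=1$. If $d<72\Lambda$, take $p_h=0$; this suffices because $10e^{-9/4}>1$. If $d\ge\Lambda^2$, take $p_h=\mathbf 1_h$, whose degree is at most $\Lambda^2$. Assume henceforth that $72\Lambda\le d<\Lambda^2$, and set
$$\kappa=\frac d{72\Lambda}\ge1,\qquad\delta=\frac\kappa{4\Lambda}<\frac14,\qquad a_i=\min\Big\{1,\frac\kappa{\sqrt i}\Big\}.$$
Every wait has length at most $\Lambda^2$, so $\delta\le a_i/4$ for every position $i$ that occurs.

### A.1 Rational Functions Attached to Patterns

For $0<a\le1$, define
$$F_a(z)=\frac{1-az}{1+az},\qquad G_a(z)=\frac{a(1-z^2)}{(a+z)(1+az)}.$$
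Their difference is
$$F_a(z)-G_a(z)=\frac{(1-a^2)z}{(a+z)(1+az)}.$$
Give step $k$ of $h$, which reads $x_{j,i}$, the factor
$$F_{a_i}-x_{j,i}G_{a_i}\quad\text{if }h_k=0,\qquad x_{j,i}G_{a_i}\quad\text{if }h_k=1.$$
Let $v_h(z;x)$ be the product of these factors.

Since $F_a(0)=G_a(0)=1$, we have $v_h(0;x)=\mathbf 1_h(x)$. Every variable is multiplied by some $G_a$, and $G_a(1)=0$. Hence the $k$th $z$-derivative $v_h^{(k)}(1;x)$ is a real polynomial of degree at most $k$ in $x$. It is divisible by every variable read at a $1$ of $h$.

### A.2 A Bound on a Complex Domain

Let $\Omega=\{\operatorname{Re}z>0\}\cup\{|z|<\delta\}$. The poles $-a_i$ and $-1/a_i$ lie outside $\Omega$. We claim that, for Boolean $x$,
$$\sum_{h\in\mathcal H}|v_h(z;x)|^2\le e^{18\kappa\Lambda\delta}\qquad(z\in\Omega).\tag{6}$$

*The half-plane.* For real $y$,
$$a^2(1+y^2)^2+(1-a^2)^2y^2=(a^2+y^2)(1+a^2y^2).$$
Thus $|G_a|^2+|F_a-G_a|^2=1$ on the imaginary axis, where also $|F_a|^2=1$. By the maximum principle, both quantities are at most one on the right half-plane. The last steps of $h0$ and $h1$ read the same variable, so
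$$|v_{h0}|^2+|v_{h1}|^2\le|v_h|^2.$$
Induction on the binary tree bounds the sum over any finite prefix-free set by one.

*The disk.* Let $|z|<\delta$, $a=a_i$, and $y=\delta/a\le1/4$. Then $a\delta\le\delta\le y$, and
$$|F_a|^2\le\Big(\frac{1+a\delta}{1-a\delta}\Big)^2\le e^{5a\delta},\qquad|F_a-G_a|^2\le\frac{y^2}{(1-y)^4}\le y,\qquad|G_a|^2\le\frac{(1+y^2)^2}{(1-y)^4}\le e^{6y}.$$
Since $y+e^{-2y}\le1$, either value of the variable read gives
$$e^{-5a\delta}|v_{h0}|^2+e^{-8\delta/a}|v_{h1}|^2\le|v_h|^2.$$
The same induction bounds the sum in (6) by one after each term is multiplied by the exponential weights along its pattern.

A wait of length $\tau$ contributes at most
$$5\delta\sum_{i\le\tau}a_i+\frac{8\delta}{a_\tau}\le10\delta\kappa\sqrt\tau+8\delta\sqrt\tau\le18\delta\kappa\sqrt\tau$$
to the negative logarithm of that weight. Summing over waits and using $L(h)\le\Lambda$ proves (6).

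### A.3 Recovering the Value at Zero

The map $z\mapsto(\delta+iz)/(\delta-iz)$ sends $\Omega$ onto the sector $-\pi/2<\arg\zeta<\pi$. Rotating by $\pi/2$ and taking the power $2/3$ maps this sector onto the upper half-plane. The points $0$ and $1$ go to $e^{i\pi/3}$ and $e^{i(\pi-2\gamma)}$, where $\gamma=\frac23\arctan\delta$. Their pseudohyperbolic distance is
$$\frac{\sin(\pi/3-\gamma)}{\sin(\pi/3+\gamma)}=\frac{\sqrt3-\tan\gamma}{\sqrt3+\tan\gamma}\le e^{-2\gamma/\sqrt3}\le e^{-\delta/2}.$$
Put $D=\lfloor d/2\rfloor$. By the Schwarz lemma, every bounded analytic $f$ on $\Omega$ with a zero of order $D+1$ at $1$ satisfies $|f(0)|\le e^{-d\delta/4}\|f\|_\infty$.

Use Hahn–Banach to extend evaluation at zero from this subspace to all bounded analytic functions, with the same norm. The extension differs from evaluation at zero by a linear combination of the functionals $f^{(k)}(1)$, $k\le D$. Hence there are constants $c_k$, depending only on $d$ and $\Lambda$, such that
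$$\Big|f(0)-\sum_{k=0}^Dc_kf^{(k)}(1)\Big|\le e^{-d\delta/4}\|f\|_\infty$$
for every bounded analytic $f$ on $\Omega$.

Put $\widetilde v_h(x)=\sum_k(\operatorname{Re}c_k)\,v_h^{(k)}(1;x)$. Apply the last inequality to $f=\sum_hu_hv_h$ for real unit vectors $u$, and take real parts. By (6),
$$\Big(\sum_{h\in\mathcal H}|\widetilde v_h-\mathbf 1_h|^2\Big)^{1/2}\le e^{9\kappa\Lambda\delta-d\delta/4}=e^{-d\delta/8}=e^{-(d/(48\Lambda))^2}=:\varepsilon.$$
Let $p_h$ be the multilinear reduction of $\widetilde v_h^2$. It has degree at most $d$ and the required divisibility. At most one $\mathbf 1_h(x)$ is nonzero, so
$$\sum_{h\in\mathcal H}|p_h-\mathbf 1_h|\le2\varepsilon+\varepsilon^2\le3\varepsilon.\qquad\square$$

## B PROOF OF THE FINITE-SAMPLE BOUND

**Lemma 3** (Cost after grouping). *Let $B\ge1$ be an integer. Extend $h$ arbitrarily to the next multiple of $B$ steps, and let $\bar h$ record which blocks of $B$ steps contain a $1$. Then $L(\bar h)\le3A_B(h)/B+1$.*

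*Proof.* Removing an incomplete last block lowers $L(\bar h)$ by at most one and does not raise $A_B(h)$. So assume that all blocks are complete. Call a wait of $h$ *long* if its length is at least $B$.

Consider a wait of $\bar h$ consisting of $g$ blocks. If $g\ge2$, its first $g-1$ blocks lie in one long wait of $h$, of length $\tau\ge gB/2$. If $g=1$ and the block meets a long wait, the same inequality holds. In either case, charge $\sqrt g\le\sqrt{2\tau/B}$ to that long wait. A wait of $h$ meets at most two waits of $\bar h$, so it is charged at most twice.

Every remaining wait of $\bar h$ is a single block covered by waits shorter than $B$. There are at most $\sum_{\tau_j<B}\tau_j/B$ such blocks. The claim follows from $2\sqrt2<3$. □

*Proof of Thm. 1.* Take $c=2112^{-2}$. If $\ell<22$, then $\eta>1$ and the zero estimator suffices. Otherwise let $B=\lceil10b\rceil$ and $d=\lfloor K/B\rfloor$, so that $\ell/22\le d\le\ell/10$.

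Define a new search whose steps are blocks of $B$ original steps. Its state consists of the current $W$ and the log segment of the latest block that contained a revision. Its observation is that segment, or $O_0$ initially. It revises with probability $1-(1-q(W))^B$, and the law of its next state then depends only on $W$. Its $n$-step log is equivalent to the original $nB$-step log. Therefore $\lceil\sigma/B\rceil$ is a stopping rule for it.

The function $\varphi\mathbf 1\{A_b(h_\sigma)\le A\}$ is a statistic of the new stopped log. Since $A_B\le\sqrt{B/b}\,A_b$ and $3/\sqrt{Bb}\le1/b$, Lem. 3 shows that it vanishes unless the block pattern has
$$L\le\Lambda:=A/b+1.$$
Apply Prop. 1 to the new search. The resulting $\xi$ uses $dB\le K$ original steps. Let $\widehat\theta_\varphi$ be its average over the $m$ logs.

Since $d/\Lambda\ge\min\{K/A,\ell\}/44$, the bias is at most the first term of (2). Also $|\xi|\le11\cdot16^{\ell/10}\le11m^{0.28}$. The standard deviation of the average is therefore at most $11m^{-1/5}$. □

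## C PROOFS OF THE LOWER BOUNDS

We write $\|\nu\|$ for the total mass of $|\nu|$, and $\delta_u$ for the point mass at $u$.

### C.1 Canceling a Slow Rate

The following is a dual form of the classical growth bound for incomplete polynomials. We include a proof.

**Lemma 4.** *Let $1\le T\le D$ be integers, $\theta=T/D$, and $0<u_*<\theta^2$. There is a signed measure $\nu$ on $[\theta^2,1]$ with $\int u^k\,d\nu=u_*^k$ for $T\le k\le D$ and*
$$\|\nu\|\le\min\Big\{(e^2u_*/\theta^2)^T,\ \exp\big(-\tfrac23T(1-\theta^2)(1-u_*/\theta^2)^{3/2}\big)\Big\}.$$

*Proof.* If $T=D$, take $\nu=u_*^T\delta_1$. Otherwise, let $Q$ have degree at most $D$, be divisible by $u^T$, and satisfy $|Q|\le1$ on $[\theta^2,1]$. By Hahn–Banach and the Riesz representation theorem, it suffices to prove the stated bound for $|Q(u_*)|$.

Substitute $u=(\theta^2-z^2)/(1-z^2)$. The resulting rational function is bounded by one on the imaginary axis. In the right half-plane, its only pole is at $1$, with order at most $D$. It has a zero of order at least $T$ at $\theta$. Let $z\in(0,\theta)$ correspond to $u_*$, and put $y=z/\theta$. The maximum principle gives
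$$|Q(u_*)|^{1/T}\le\Big(\frac{1+z}{1-z}\Big)^{1/\theta}\frac{1-y}{1+y}.\tag{7}$$
Since $1-y^2=u_*(1-z^2)/\theta^2$, the right side equals
$$\frac{u_*}{\theta^2}\cdot(1+z)^{1/\theta}\cdot\frac{1+z}{(1+y)^2}\cdot(1-z)^{-(1-\theta)/\theta}\le\frac{u_*}{\theta^2}\cdot e\cdot1\cdot e.$$
This proves the first bound. The logarithm of the right side of (7) is
$$-2\sum_{k\ge1}\frac{(1-\theta^{2k})y^{2k+1}}{2k+1}\le-\tfrac23(1-\theta^2)y^3.$$
Together with $y^2\ge1-u_*/\theta^2$, this proves the second. □

### C.2 Proof of Thm. 2(ii)

Put $q^*=(1/n_j)_{j\le T}$ and $P_q(\tau)=\prod_jq_j(1-q_j)^{\tau_j-1}$. We first construct a signed measure $\nu=\delta_{q^*}+\nu'$ on $\prod_j[1/n_j,1]$ such that $\|\nu'\|\le0.07$ and
$$\sum_{\tau_1+\dots+\tau_T\le K}\Big|\int P_q(\tau)\,d\nu(q)\Big|\le\|\nu\|e^{-4\ell}.\tag{8}$$
When $b=1$, the left side will be zero. Since $A^*/b\ge1500\ell$, one of the following two cases holds.

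*Short waits dominate: $\sum_{n_j<b}n_j/b\ge750\ell$.* This case requires $b>1$. Take $\nu'=0$. A geometric variable of mean $n_j<b$ satisfies
$$\mathbb Ee^{-\tau_j/b}\le(1+n_j/b)^{-1}\le2^{-n_j/b}.$$
Hence $\mathbb P(\sum_j\tau_j\le K)\le e^\ell2^{-750\ell}$, which gives (8).

*Long waits dominate: $\sum_{n_j\ge b}\sqrt{n_j/b}\ge750\ell$.* For $s\ge0$, let group $s$ contain the $T_s$ indices with $4^s\le n_j/b<4^{s+1}$. Let $s_*$ be the largest index of a nonempty group. Keep group $s\le s_*$ if $T_s>s_*-s$. In particular, group $s_*$ is kept. The discarded groups satisfy
$$\sum_{s\text{ discarded}}2^sT_s\le\sum_{k\ge1}k2^{s_*-k}=2^{s_*+1}.$$
The kept groups therefore carry at least one third of $\sum_s2^sT_s$. It follows that
$$D:=\frac1{12}\sum_{s\text{ kept}}2^sT_s\ge\frac1{72}\sum_{n_j\ge b}\sqrt{n_j/b}\ge10\ell.$$

In a kept group, set $q_j=4^su_s/n_j$ with a common parameter $u_s\in[4^{-s},1]$. Then $1/n_j\le q_j\le1/b$. Keep every other rate equal to $1/n_j$.

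Let $D_s=\lfloor2^sT_s/12\rfloor$. If $D_s<T_s$, put $\nu_s=0$. Otherwise, obtain $\nu_s$ from Lem. 4 with parameters $T_s$, $D_s$, and $u_*=4^{-s}$. In both cases,
$$\|\nu_s\|\le(e^2/144)^{T_s}\le16^{-(s_*-s+1)}.$$
Let $\nu$ be the image, under the map from $(u_s)$ to $q$, of the product of the measures $\delta_{4^{-s}}-\nu_s$ over kept groups. Then $\|\nu'\|\le e^{1/15}-1<0.07$.

Let $\mathcal J$ be the set of kept indices, and expand $\prod_{j\in\mathcal J}q_j(1-q_j)^{\tau_j-1}$ into monomials. Each monomial has degree at least $T_s$ in group $s$. Its integral vanishes unless that degree exceeds $D_s$ in every kept group. Thus only monomials of total degree greater than $D$ survive. If $b=1$, then $D\ge10K$, so none survive in (8).

In general, since $q_j\le1/b$ on $\mathcal J$, the absolute values of the surviving terms sum to at most
$$e^{-D}\prod_{j\in\mathcal J}\frac eb\Big(1+\frac eb\Big)^{\tau_j-1}.$$
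The probabilities of the waits outside $\mathcal J$ sum to at most one. Encode the waits in $\mathcal J$ as a binary string padded with zeros to length $K$. The sum of the displayed bound over those waits is then at most
$$e^{-D}(1+2e/b)^K\le e^{-10\ell+2e\ell}\le e^{-4\ell}.$$
This proves (8).

*The two searches.* Put $\mu=1+\|\nu'\|$. Draw a hidden prompt $(q,\varsigma)$ as follows. With probability $1/\mu$, it is $(q^*,+1)$. The remaining mass is $|\nu'|/\mu$, with $\varsigma$ equal to the sign of $\nu'$ at $q$. The search makes $T$ revisions with rates $q_1,\dots,q_T$ and then stays fixed.

The report is always $C=1/2$, and the observation is $(C,Y)$. Before the last revision, labels are independent fair bits. The last label has success probability $1/2$ in the first search and $(1-\varsigma)/2$ in the second. Both searches belong to $\mathcal S(\mathbf n)$, and the first is calibrated at every budget.

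The log laws differ only on logs containing all $T$ revisions. Their total variation distance is the left side of (8) divided by $2\mu$. This is zero if $b=1$. Otherwise $\ell=\log m$, and it is at most $m^{-4}$. For $m$ logs, the distance is at most $m^{-3}$.

At the rates $q^*$, Markov's inequality shows that all revisions occur by step $N$ with probability at least $0.9$. The second search therefore has
$$|\Delta_N|\ge\frac{0.9-0.07}{2\cdot1.07}>\frac13.$$
The two risks of any estimator sum to at least $\frac13(1-m^{-3})$. Since $m\ge3$, this gives $\mathfrak R\ge1/7$. □

### C.3 Sharpness in Thm. 3

Let $\theta=T/K$ and $q_*=\theta^2(1+\epsilon/2)/(1+\epsilon)$. Apply Lem. 4 with $D=K$ and $u_*=q_*$. Write its second bound as $\|\nu\|\le\zeta^2$. Then $\zeta\to0$, so we may assume $\zeta\le1/2$.

Draw the prompt $q$ from the normalization of $\delta_{q_*}+(1-\zeta)|\nu|/\zeta$, whose mass $\mu$ is at most $1+\zeta$. The search makes $T$ revisions, each at rate $q$, and always reports $C=1-\zeta$. Before the last revision, its answer is correct with probability $1-\zeta$. After it, the success probability is $0$ if $q=q_*$. For other $q$, it is $1-\zeta+\zeta\varsigma(q)$, where $\varsigma$ is the sign of $\nu$. Therefore
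$$\Delta_n=-\frac{1-\zeta}{\mu}\int\mathbb P(\mathrm{Bin}(n,q)\ge T)\,d(\delta_{q_*}-\nu)(q).$$
For $n\le K$, the integrand is a polynomial of degree at most $K$ divisible by $q^T$, so $\Delta_n=0$. The report is constant, so the search is calibrated at these budgets.

If $N\ge(1+\epsilon)K^2/T$, then $Nq_*\ge(1+\epsilon/2)T$. Chebyshev's inequality gives $\mathbb P(\mathrm{Bin}(N,q_*)\ge T)\to1$. Hence
$$\mathrm{ECE}_N\ge\frac{1-\zeta}{1+\zeta}\Big(\mathbb P(\mathrm{Bin}(N,q_*)\ge T)-\zeta^2\Big)\longrightarrow1.\qquad\square$$
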